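# The Exact Identification Error of a Latent Confounder under Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a single proxy ($S$) determines the posterior of a discrete unobserved confounder ($Z$) given covariates ($X$). Prashant et al. (2025) assume that every latent class reaches posterior probability $\eta>1/2$ somewhere. They show that two such models with the same observed law have posteriors within $O\big(\frac{1-\eta}{2\eta-1}\big)$ of each other, with a constant that grows linearly in the number of classes. Under the same assumptions, we determine for every $\eta$ the best bound that is independent of the number of classes. It equals $1-\eta$ for $\eta>2/3$, equals $\frac{\eta(1-\eta)}{2\eta-1}$ for $\frac{\sqrt5-1}{2}<\eta\le 2/3$, and equals $1$ otherwise. In total variation, the best such bound is $1-\eta$ for $\eta>2/3$ and $1$ otherwise. Both are discontinuous at $\eta=2/3$. We also prove a sharp version for models that fit the observed law only approximately.

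## 1 INTRODUCTION

This paper concerns the identification step behind proxy methods for out-of-distribution (OOD) prediction. A latent confounder ($Z$) influences the covariates ($X$) and the label ($Y$), and its distribution changes at test time. Prashant et al. (2025) handle this shift by learning $P(Z\mid X)$ from one proxy ($S$) and using it to gate a mixture of experts. The observed law $P(X,S)$ does not generally determine this gate, so one needs to know how far apart two compatible gates can be.

Their main theorem answers this under *weak overlap*: each of the $k$ latent classes has posterior probability at least $\eta>1/2$ somewhere. After relabeling, any two compatible posteriors then differ by $O\big(\frac{1-\eta}{2\eta-1}\big)$ in each coordinate. The constant in their proof is linear in $k$, and the argument gives no information when $\eta\le\frac{k+1}{k+2}$. With ten classes and $\eta=0.9$, for instance, it gives no guarantee. We show that the worst error in this case is exactly $0.1$, and that it remains $0.1$ for any number of classes, even in total variation.

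**Contributions.** We replace the bound of Prashant et al. by the optimal dimension-free bound on their whole range $\eta\in(1/2,1]$, with no added assumption (Theorem 1). The answer has a discontinuous transition at $\eta=2/3$. There the worst coordinatewise error jumps from $1/3$ to $2/3$, and the worst total variation error jumps from $1/3$ to $1$. Above this threshold we also obtain the sharp error for the proxy mechanism (Corollary 1) and a sharp bound for inexact fits (Theorem 2). For $\eta>4/5$, we show that the best rule based on the observed law has worst-case error exactly $(1-1/k)(1-\eta)$ (Proposition 1).

## 2 RELATED WORK

**Proxy Methods** Alabdulmohsin et al. (2023) and Tsai et al. (2024) adapt to latent shift by combining a proxy with concepts or with several domains. Rahiminasab et al. (2026) identify a target predictor from imperfect proxies and sufficiently diverse domains. Vollmer et al. (2026) identify causal effects from one proxy whose mechanism is known. The closest result to ours is Theorem 1 of Prashant et al. (2025), and we know of no earlier improvement of it. We keep their assumptions and reuse their observation that two compatible posteriors are linearly related.

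**Mixtures and Anchor Points** Henry et al. (2014) describe the identified set of a finite mixture under an exclusion restriction. Our question is the diameter of this set once weak overlap is imposed. The case $\eta=1$ is the separability, or anchor, condition (Donoho and Stodden, 2003; Arora et al., 2012), which Roberts et al. (2022) apply to latent label shift. Arora et al. also analyze approximate anchors by perturbation. Our results cover impurities of constant size, with exact constants.

**Robust Matrix Factorization** Lin et al. (2015) and Barbarino et al. (2025) study the minimum-volume factorization under scattering conditions. Near separability, Theorem 2 of Barbarino et al. allows a departure of order $1/k$, and its error bound multiplies that departure by $k$. These results are not directly comparable with ours. They concern one particular factorization and need data on the boundary of the simplex, whereas weak overlap allows all posteriors to be bounded away from zero.

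**Convex Geometry** Polytopes with few vertices are far from symmetric (Gluskin and Litvak, 2008), and a $d$-polytope with $2d$ facets and no triangular face is a combinatorial cube (Blind and Blind, 1990). These facts suggested our Lemma 3, although its proof uses neither. Proposition 1 uses the standard proof, by Helly's theorem, of the radius–diameter inequality of Bohnenblust (1938).

## 3 NOTATION AND PROBLEM FORMULATION

We first fix notation and then define the quantity that we compute.

**Notation** Let $Z\in[k]=\{1,\dots,k\}$ with $k\ge2$, let $S\in[n_s]$, and let $\mathcal X$ be the support of $X$. We write $\Delta$ for the probability simplex in $\mathbb R^k$, $e_i$ for its vertices, and $\mathbf 1$ for an all-ones vector. For probability vectors $u,v$,
$$\mathrm{TV}(u,v)=\tfrac12\|u-v\|_1=\max_{T}\sum_{i\in T}(u_i-v_i)\ \ge\ \|u-v\|_\infty .$$

For two models $P$ and $Q$, put $p_i(x)=P(Z=i\mid X=x)$ and $q_i(x)=Q(Z=i\mid X=x)$. The matrices $M_P$ and $M_Q$ have rows $P(S\mid Z=i)$ and $Q(S\mid Z=i)$. For a permutation $\pi$, let $q^\pi=(q_{\pi(i)})_{i\in[k]}$.

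As in Prashant et al. (2025), conditional distributions are defined at every $x\in\mathcal X$, and identities between them hold pointwise. For a given pair of models, one may instead discard a null set and use essential suprema.

**Definition 1 (Identification Error).** *A pair $(P,Q)$ is $\eta$-admissible if $P(X,S)=Q(X,S)$ and both models satisfy Assumptions 1–3 below with parameter $\eta$. Define*
$$D_\infty(k,\eta)=\sup_{(P,Q)}\min_\pi\sup_{x}\|p(x)-q^\pi(x)\|_\infty,$$
$$D_{\rm TV}(k,\eta)=\sup_{(P,Q)}\min_\pi\sup_{x}\mathrm{TV}\big(p(x),q^\pi(x)\big),$$
*where $(P,Q)$ ranges over the $\eta$-admissible pairs with $k$ classes.*

The two models in an admissible pair always have the same number of classes (Lemma 1). Prashant et al. bound $D_\infty$, which is at most $D_{\rm TV}$. Our results also cover their multi-source task, with the source identifier in the role of $S$.

## 4 THEORY

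This section states the assumptions, gives the exact identification error, and draws two consequences.

### 4.1 Assumptions

**Assumption 1 (Structural Constraints).** $S\perp X\mid Z$.

Equivalently, $P(S\mid X=x)=M_P^\top p(x)$.

**Assumption 2 (Proxy Distribution Rank).** *The rows of $M_P$ are linearly independent.*

**Assumption 3 (Weak Overlap).** *For a given $\eta\in(\frac12,1]$, every class $i$ satisfies $\sup_x p_i(x)\ge\eta$.*

A point at which a class has posterior probability at least $\eta$ is called an *anchor* of that class.

**Discussion** These are the conditions used by Prashant et al. (2025), except that the supremum need not be attained. The anchors of $P$ and of $Q$ may be unrelated points, and this is the main difficulty. Appendix B compares the two sets of results.

### 4.2 Identifiability

Let $\varphi=(\sqrt5-1)/2\approx0.618$, and define
$$\Phi(\eta)=\begin{cases}1-\eta, & 2/3<\eta\le1,\\[4pt] \dfrac{\eta(1-\eta)}{2\eta-1}, & \varphi<\eta\le 2/3,\\[8pt] 1, & 1/2<\eta\le\varphi.\end{cases}$$

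**Theorem 1 (Exact Identification Error).** *Every $\eta$-admissible pair has a permutation $\pi$ such that*
$$\sup_{x\in\mathcal X}\big|P(Z=i\mid X=x)-Q(Z=\pi(i)\mid X=x)\big|\le\Phi(\eta)\qquad\text{for all } i .$$
*More precisely:*

*(a) If $\eta>2/3$, then $D_\infty(k,\eta)=D_{\rm TV}(k,\eta)=1-\eta$ for every $k\ge2$.*

*(b) If $\eta\le2/3$, then $\frac{k-2}{k-1}\,\Phi(\eta)\le D_\infty(k,\eta)\le\Phi(\eta)$ for every $k\ge 2$.*

*(c) If $\eta\le2/3$, then $D_{\rm TV}(k,\eta)\ge1-\frac{2}{k-2}$ for every $k\ge5$.*

*Hence $\sup_kD_\infty(k,\eta)=\Phi(\eta)$ for all $\eta$, and $\sup_kD_{\rm TV}(k,\eta)=1$ for $\eta\le 2/3$.*

Since $\Phi(\eta)\le\frac{1-\eta}{2\eta-1}$, the theorem of Prashant et al. follows with constant one.

**Proof Sketch** The argument has four parts.

1. **Linear relation.** There is an invertible matrix $A$ with $p(x)=Aq(x)$. Conversely, any such relation on a finite set comes from two models with the same observed law.
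2. **A cube above $2/3$.** Consider the polytope of all ways to write the constant $1$ as a nonnegative combination of the $2k$ functions $p_i,q_j$. Weak overlap bounds each coefficient by $1/\eta$. When $\eta>2/3$, this forces the complement of the support of a vertex to be the support of another vertex. We deduce that the polytope is a combinatorial cube. Its pairs of opposite facets define $\pi$, and its $2^k$ vertices give the inequalities $\sum_{i\in T}(q_{\pi(i)}-p_i)\le1-\eta$.
3. **A partial matching at and below $2/3$.** We match injectively the classes whose posterior can exceed $\Phi(\eta)$. The other classes can be paired arbitrarily.
4. **Extremal examples.** Explicit finite models give the lower bounds.

The full proof is in Appendix A.1. The cube also shows that matched classes share an anchor, possibly outside the range of the observed data. This controls the proxy mechanism.

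**Corollary 1 (Proxy Mechanism).** *If $\eta>2/3$, the permutation constructed for Theorem 1(a) also satisfies*
$$\mathrm{TV}\big(P(S\mid Z=i),\,Q(S\mid Z=\pi(i))\big)\le\frac{1-\eta}{\eta}\qquad\text{for all } i .$$
*This bound is optimal for every $k\ge3$.*

Theorem 1 measures the error of reporting an arbitrary compatible model. Reporting a center of the compatible models does better, but only by a factor $1-1/k$.

**Proposition 1.** *Let $\eta>4/5$. Consider rules that map $\eta$ and $P(X,S)$ to a function $\hat p:\mathcal X\to\Delta$. Over models with $k$ classes satisfying Assumptions 1–3,*
$$\inf_{\hat p}\ \sup_P\ \min_\pi\ \sup_x\ \mathrm{TV}\big(p(x),\hat p^{\pi}(x)\big)=\Big(1-\frac1k\Big)(1-\eta).$$
*The same identity holds for the coordinatewise error.*

The proofs are in Appendices A.2 and A.3.

## 5 METHODOLOGY

We now turn the bound into a guarantee for a trained encoder–decoder, with encoder $q$ and decoder $M_Q$. Such a model reproduces $P(S\mid X)$ only approximately, so Theorem 1 does not apply directly.

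Fix a matrix $L$ with $LM_P^\top=I$ and $\mathbf 1^\top L=\mathbf 1^\top$. One exists under Assumption 2: given any left inverse $L_0$, take $L=L_0+\frac1k\mathbf 1(\mathbf 1^\top-\mathbf 1^\top L_0)$. Define the conditioning constant and the scaled reconstruction error by
$$\kappa=\max\{\|Lv\|_1:\ \|v\|_1=1,\ \mathbf 1^\top v=0\},$$
$$\zeta(x)=\kappa\,\mathrm{TV}\big(P(S\mid X=x),\,M_Q^\top q(x)\big).$$

**Theorem 2 (Inexact Fit).** *Let $P$ satisfy Assumptions 1 and 2. Let $q:\mathcal X\to\Delta$, and let $M_Q$ be any row-stochastic $k\times n_s$ matrix. Suppose that $p$ and $q$ both satisfy Assumption 3 with the supremum restricted to $\{x:\zeta(x)\le\zeta_0\}$, and that $\eta-\zeta_0>2/3$. Then there is a permutation $\pi$ with*
$$\mathrm{TV}\big(p(x),q^\pi(x)\big)\le1-\eta+\zeta_0+\zeta(x)\qquad\text{for all } x\in\mathcal X .$$
*In particular, the error is at most $1-\eta+2\zeta_0$ if $\zeta\le\zeta_0$ everywhere. This value is optimal for every $k\ge2$ and all such $\eta$ and $\zeta_0\ge0$.*

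No rank condition is placed on the decoder. When anchors have positive probability, the cross-entropy loss controls the average error.

**Corollary 2.** *Let $P$ satisfy Assumptions 1 and 2, and let $(q,M_Q)$ be an encoder–decoder with $k$ classes. Suppose that each of the sets $\{p_i\ge\eta\}$ and $\{q_j\ge\eta\}$ has probability at least $\rho>0$ under $P(X)$. Let*
$$\mathcal E=\mathbb E\,\mathrm{KL}\big(P(S\mid X)\,\|\,M_Q^\top q(X)\big)$$
*be the excess cross-entropy, and put $\bar\zeta=\kappa\sqrt{\mathcal E/2}$. If $\eta-\bar\zeta/\rho>2/3$, then some $\pi$ satisfies*
$$\mathbb E\,\mathrm{TV}\big(p(X),q^\pi(X)\big)\le1-\eta+(1+1/\rho)\,\bar\zeta .$$

The condition on $q$ can be checked on held-out covariates, and the guarantee does not depend on how the model was trained. The proofs are in Appendices A.4 and A.5.

## 6 CONCLUSION

We determined the optimal dimension-free identification error for a latent confounder under weak overlap, both coordinatewise and in total variation. For $\eta>2/3$, the error equals the impurity $1-\eta$ of the anchors, however many classes there are. At $\eta=2/3$, two observationally equivalent models can already have almost disjoint posteriors at some point, under every relabeling.

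For fixed $k$ and $\eta\le2/3$, our upper and lower bounds leave a gap of order $1/k$. We have also not determined the optimal rule for $\eta\le4/5$, or the computational cost of finding a fit that satisfies weak overlap.

### References

Alabdulmohsin, I., et al. (2023). Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*.

Arora, S., Ge, R., and Moitra, A. (2012). Learning topic models – going beyond SVD. *FOCS*.

Barbarino, G., Gillis, N., and Saha, S. (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

Blind, G. and Blind, R. (1990). Convex polytopes without triangular faces. *Israel Journal of Mathematics*, 71.

Bohnenblust, F. (1938). Convex regions and projections in Minkowski spaces. *Annals of Mathematics*, 39.

Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*.

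Gluskin, E. D. and Litvak, A. E. (2008). Asymmetry of convex polytopes and vertex index of symmetric convex bodies. *Discrete & Computational Geometry*, 40.

Henry, M., Kitamura, Y., and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5(1).

Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. (2015). Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no pure-pixel case. *IEEE Transactions on Geoscience and Remote Sensing*, 53.

Prashant, P. P., Khatami, S. B., Ribeiro, B., and Salimi, B. (2025). Scalable out-of-distribution robustness in the presence of unobserved confounders. *AISTATS*. arXiv:2411.19923.

Rahiminasab, Z., Soumi, R., Klami, A., and Kaski, S. (2026). Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158.

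Roberts, M., Mani, P., Garg, S., and Lipton, Z. (2022). Unsupervised learning under latent label shift. *NeurIPS*.

Tsai, K., et al. (2024). Proxy methods for domain adaptation. *AISTATS*.

Vollmer, S., Pfister, N., and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

---

# Supplementary Materials

## A PROOFS

Throughout, $\varepsilon=1-\eta$. We often use the identity $\eta^2-\varepsilon^2=\eta-\varepsilon$.

### A.1 Proof of Theorem 1

The four parts below follow the proof sketch.

#### 1. The linear relation

The first lemma is due to Prashant et al. (2025). We include a proof for completeness.

**Lemma 1.** *The two models of an $\eta$-admissible pair have the same number of classes. There is an invertible matrix $A$ with $\mathbf 1^\top A=\mathbf 1^\top$, $M_P^\top A=M_Q^\top$, and $p(x)=Aq(x)$ for all $x$.*

*Proof.* For each $i$, the closure of $\{p(x):x\in\mathcal X\}$ contains a probability vector whose $i$-th entry exceeds $1/2$. These vectors form a strictly diagonally dominant matrix, so the vectors $p(x)$ span $\mathbb R^k$. Hence the vectors $P(S\mid X=x)$ span the row space of $M_P$.

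The same holds for $Q$. So the rows of $M_P$ and of $M_Q$ are two bases of one space. They are therefore equal in number, and $M_P^\top A=M_Q^\top$ for an invertible $A$. Multiplying by $\mathbf 1^\top$ gives $\mathbf 1^\top A=\mathbf 1^\top$. Finally, $M_P^\top p(x)=M_Q^\top q(x)=M_P^\top Aq(x)$, and $M_P^\top$ is injective. ∎

**Lemma 2.** *Let $\mathcal X$ be finite, and let $p,q:\mathcal X\to\Delta$ satisfy Assumption 3. Suppose that $q=Bp$ for an invertible $B$ with $\mathbf 1^\top B=\mathbf 1^\top$. Then $p$ and $q$ are the posteriors of an $\eta$-admissible pair.*

*Proof.* For small $t>0$, the matrices
$$M_Q^\top=tI+\tfrac{1-t}{k}\mathbf 1\mathbf 1^\top,\qquad M_P^\top=M_Q^\top B=tB+\tfrac{1-t}{k}\mathbf 1\mathbf 1^\top$$
are positive and invertible, and their columns sum to one. In each model, draw $X$ uniformly, then $Z$ from the given posterior, then $S$ from row $Z$ of the corresponding matrix $M_P$ or $M_Q$. The observed laws agree because $M_P^\top p=M_Q^\top q$. ∎

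#### 2. The upper bound for $\eta>2/3$

Let $A$ be any real $k\times k$ matrix with $\mathbf 1^\top A=\mathbf 1^\top$. On $\mathbb R^k$, consider the $k$ *$P$-forms* $h\mapsto(Ah)_i$ and the $k$ *$Q$-forms* $h\mapsto h_j$. List them as $(r_a)_{a\in\mathcal I}$, where $|\mathcal I|=2k$. Define
$$K=\{h\in\Delta:Ah\in\Delta\},$$
$$G=\Big\{w\in[0,\infty)^{\mathcal I}:\ \sum_a w_ar_a(h)=\mathbf 1^\top h\ \text{ for all } h\in\mathbb R^k\Big\}.$$
On $K$, the forms are nonnegative and sum to $2$. The set $G$ contains the indicator vector of the $P$-forms and that of the $Q$-forms. Recall that a point of $G$ is a vertex if and only if the forms in its support are linearly independent.

**Lemma 3 (Cube Lemma).** *Let $\eta\in(2/3,1]$, and suppose that $w_a\le1/\eta$ for all $w\in G$ and $a\in\mathcal I$. Then there is a permutation $\pi$ with the following properties.*

*(i) For each $i$, some $z\in K$ satisfies $(Az)_i\ge\eta$ and $z_{\pi(i)}\ge\eta$.*

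*(ii) For each $T\subseteq[k]$, some $w\in G$ is supported on the $P$-forms $i\in T$ together with the $Q$-forms $\pi(i)$, $i\notin T$.*

*Proof.* **Step 1: anchors from duality.** Fix $a$, and let $m_a=\max_{w\in G}w_a$. Then $1\le m_a\le1/\eta$. By linear programming duality, there is $h\in\mathbb R^k$ with $r_b(h)\ge0$ for all $b$, $r_a(h)\ge1$, and $\mathbf 1^\top h=m_a$. Thus $z^a=h/m_a$ lies in $K$, and $r_a(z^a)\ge1/m_a\ge\eta$.

If $w\in G$ has $w_a=m_a$, the identity $\sum_bw_br_b(z^a)=1$ forces
$$r_b(z^a)=0\qquad\text{for all } b\in\operatorname{supp}(w)\setminus\{a\}.\tag{1}$$

**Step 2: supports of vertices are closed under complement.** Let $w$ be a vertex of $G$ with support $J$, so that $|J|\le k$. On $K$ we have $1=\sum_{b\in J}w_br_b\le\eta^{-1}\sum_{b\in J}r_b$. Therefore
$$\sum_{b\in J}r_b\ge\eta\qquad\text{and}\qquad\sum_{b\in J^c}r_b\le2-\eta\qquad\text{on } K.\tag{2}$$

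Consider the square matrix $C=(r_b(z^a))_{a,b\in J^c}$. By (2), $C=\eta I+N$, where $N$ is nonnegative with row sums at most $2\varepsilon<\eta$. So $C$ is invertible. It follows that the forms $(r_b)_{b\in J^c}$ are linearly independent, and so are the vectors $(z^a)_{a\in J^c}$. In particular $|J^c|\le k$, and hence $|J|=|J^c|=k$.

The map $t\mapsto(\mathbf 1-Nt)/\eta$ is a contraction of $[0,1/\eta]^{J^c}$ into itself in the maximum norm. Its values are strictly positive, because $Nt\le(2\varepsilon/\eta)\mathbf 1$ on this set. Its fixed point $t$ is therefore positive and solves $Ct=\mathbf 1$.

The linear forms $\sum_{b\in J^c}t_br_b$ and $\mathbf 1^\top$ thus agree on the basis $(z^a)_{a\in J^c}$. So $t$, extended by zeros, is a vertex of $G$ with support $J^c$.

Let $\mathcal B$ be the family of supports of vertices. We have shown that its members have size $k$ and that it is closed under complement.

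**Step 3: exchange.** Write $J+a-b$ for $(J\cup\{a\})\setminus\{b\}$. Let $w$ be a vertex with support $J$, and let $a\notin J$. Expand $r_a=\sum_{b\in J}c_br_b$.

The ray $w+\lambda(e_a-c)$, $\lambda\ge0$, satisfies the equations that define $G$. Since $G$ is bounded, some coordinate $b\in J$ with $c_b>0$ is the first to reach zero. The resulting point of $G$ is supported in $J+a-b$, whose forms are independent. It is therefore a vertex, and by Step 2 its support is all of $J+a-b$.

Applying this to $J^c$ and taking complements gives:
$$\text{if } a\in J\in\mathcal B,\text{ then } J-a+b\in\mathcal B\text{ for some } b\notin J.\tag{3}$$

**Step 4: every index has a partner.** Call distinct indices $a,b$ *partners* if $r_a\ge\eta$ and $r_b\ge\eta$ at a common point of $K$. Since $\eta>1/2$, one of two partners is a $P$-form and the other is a $Q$-form.

Fix $a$. Let $J\ni a$ be the support of a vertex that maximizes $w_a$, and take $b$ from (3). Apply (2) to $J-a+b$ at the point $z^a$. By (1), every term other than $r_b(z^a)$ vanishes, so $r_b(z^a)\ge\eta$. Thus $b$ is a partner of $a$.

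**Step 5: the partner is unique.** Let $J\in\mathcal B$. Since $2\eta>2-\eta$, (2) shows that two partners cannot both lie in $J^c$. Since $J^c\in\mathcal B$, they cannot both lie in $J$. So every member of $\mathcal B$ contains exactly one of any two partners.

Suppose that $a$ has two partners, and choose $J\in\mathcal B$ containing $a$. Then $J$ contains neither partner. The set $J-a+b$ from (3) must contain both, although it has only one new element. This is a contradiction.

The partner relation is therefore a perfect matching between the $P$-forms and the $Q$-forms. This defines $\pi$ and proves (i). In (3), the entering index must be the partner of the leaving one. Repeated exchanges show that $\mathcal B$ contains every set with exactly one index from each pair, which proves (ii). ∎

Now let $(P,Q)$ be $\eta$-admissible with $\eta>2/3$, and take $A$ from Lemma 1. Write $w\in G$ as $(\mu,\nu)$, where $\mu$ holds the coefficients of the $P$-forms. Evaluating at $h=q(x)$ gives
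$$\mu^\top p(x)+\nu^\top q(x)=1\qquad\text{for all } x .$$
By weak overlap, every coordinate of $w$ is at most $1/\eta$, so Lemma 3 applies. For $T\subseteq[k]$, the vector in part (ii) gives
$$\eta\le\sum_{i\in T}p_i(x)+\sum_{i\notin T}q_{\pi(i)}(x)=1-\sum_{i\in T}\big(q_{\pi(i)}(x)-p_i(x)\big).$$
Maximizing over $T$ yields $\mathrm{TV}(p(x),q^\pi(x))\le1-\eta$.

#### 3. The upper bound for $\eta\le2/3$

The bound is trivial for $\eta\le\varphi$, so assume $\varphi<\eta\le2/3$. Put
$$\delta=\frac{\varepsilon}{\eta-\varepsilon},\qquad\alpha=\eta\delta=\Phi(\eta).$$
We use the elementary facts
$$\varepsilon<\eta^2,\qquad\varepsilon<\eta\le2\varepsilon,\qquad\eta\le\alpha<1,\qquad\varepsilon(1+\delta)=\alpha,\qquad(1-2\varepsilon)\alpha=\eta\varepsilon .$$

Take $A$ from Lemma 1, and let $B=A^{-1}$. In this part we regard $K$ as the compact set of pairs $(p,q)\in\Delta\times\Delta$ with $p=Aq$. It contains every pair $(p(x),q(x))$, so every class of either model has an anchor in $K$. The setting is symmetric under exchanging $(p,A)$ with $(q,B)$.

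Choose $\tau(i)$ to maximize $A_{ij}$ over $j$, and $\sigma(j)$ to maximize $B_{ji}$ over $i$. Call a $P$-class $i$ *strong* if $\max_Kp_i>\alpha$, and define strong $Q$-classes in the same way.

**Step 1: a one-sided bound.** Fix $i$, and let $j=\tau(i)$ and $a^*=A_{ij}$. On $K$, the value $p_i$ is a convex combination of the entries of row $i$ of $A$. Hence $a^*\ge\max_Kp_i\ge\eta$.

At an anchor of the $Q$-class $l$ we have $0\le p_i\le\eta A_{il}+\varepsilon a^*$. So $A_{il}\ge-\varepsilon a^*/\eta$ for every $l$. Consequently, on $K$,
$$p_i\ \ge\ a^*q_j-\frac{\varepsilon a^*}{\eta}(1-q_j)=\frac{a^*}{\eta}(q_j-\varepsilon).$$
Since $p_i\ge0$ and $a^*\ge\eta$, we obtain
$$q_{\tau(i)}\le\varepsilon+\frac{\eta}{a^*}\,p_i\le\varepsilon+p_i.\tag{4}$$
If $i$ is strong, then $a^*>\eta\delta$, and so
$$q_{\tau(i)}\le\varepsilon+p_i/\delta,\qquad\text{with strict inequality when } p_i>0.\tag{5}$$
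In particular, a strong class $i$ has $p_i\ge\delta(\eta-\varepsilon)=\varepsilon$ at every anchor of $\tau(i)$.

In Steps 2–4, $i$ is strong and $j=\tau(i)$. Write $b_l=B_{jl}$ and $b^*=\max_lb_l$, so that $q_j=\sum_lb_lp_l$. The symmetric version of Step 1 gives
$$b^*\ge\max_Kq_j\qquad\text{and}\qquad b_l\ge-\varepsilon b^*/\eta\quad\text{for all } l .$$
At an anchor of $j$ we have $p_i\ge\varepsilon$, so
$$\eta\le\varepsilon b_i+\eta b^*.\tag{6}$$

**Step 2: if $b_l=b^*$ for some $l\ne i$, then $b^*\le\alpha$.** At an anchor of the $P$-class $l$, write $p_i=\omega\varepsilon$ with $\omega\in[0,1]$. There, $p$ equals $\eta e_l+\omega\varepsilon e_i$ plus a nonnegative vector of mass $(1-\omega)\varepsilon$. Hence
$$\begin{aligned}q_j&\ge\eta b^*+\omega\varepsilon b_i-(1-\omega)\frac{\varepsilon^2b^*}{\eta}\\&=\omega(\eta b^*+\varepsilon b_i)+(1-\omega)\frac{\eta-\varepsilon}{\eta}\,b^*\\&\ge\omega\eta+(1-\omega)\,\varepsilon\,\frac{b^*}{\alpha},\end{aligned}$$
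where the last line uses (6).

On the other hand, (5) gives $q_j\le\omega\eta+(1-\omega)\varepsilon$, strictly if $\omega>0$. The strict inequality excludes $\omega=1$. Comparing the two bounds then gives $b^*\le\alpha$.

**Step 3: $|p_i-q_j|\le\alpha$ on $K$.** By (4), $q_j-p_i\le\varepsilon\le\alpha$. If $b_i=b^*$, the symmetric version of (4), which holds for any maximizer of the row, gives $p_i-q_j\le\varepsilon$.

Otherwise $b^*\le\alpha$ by Step 2. Then $b_l\ge-\varepsilon\delta\ge-\alpha$ for all $l$, and (6) gives $b_i\ge\eta(1-\alpha)/\varepsilon\ge1-\alpha$. Therefore
$$q_j\ge(1-\alpha)p_i-\alpha(1-p_i)=p_i-\alpha .$$

**Step 4: $\tau$ is injective on strong classes.** Suppose that classes $1$ and $2$ are strong and that $\tau(1)=\tau(2)=j$. Label them so that $b_1\ge b_2$. A maximizer of $b_l$ differs from at least one of them, so Step 2 gives $b^*\le\alpha$. Thus $-\varepsilon\delta\le b_l\le\alpha$ for all $l$.

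At an anchor of $j$ we have $p_1,p_2\ge\varepsilon$, so
$$\eta\le\varepsilon(b_1+b_2)+(1-2\varepsilon)\alpha=\varepsilon(b_1+b_2)+\eta\varepsilon .$$
It follows that
$$b_1\ge\frac{b_1+b_2}{2}\ge\frac{\eta^2}{2\varepsilon}>\frac12.\tag{7}$$

Define the affine function
$$F(y_1,y_2)=b_1y_1+b_2y_2-\varepsilon\delta(1-y_1-y_2)-\varepsilon-y_2/\delta .$$
By (5) for class $2$, we have $F(p_1,p_2)\le q_j-\varepsilon-p_2/\delta\le0$ on $K$. However, (7) and $\alpha>1/2$ give
$$\begin{aligned}F(1,0)&=b_1-\varepsilon>0,\\[2pt]F(\alpha,0)&=\alpha(b_1+\varepsilon\delta-1)\ge\alpha\Big(\frac{\eta^2}{2\varepsilon}+\frac{\varepsilon^2}{1-2\varepsilon}-1\Big)=\frac{\alpha(1-3\varepsilon)^2}{2\varepsilon(1-2\varepsilon)}\ge0,\\[2pt]F(\alpha,1-\alpha)&=\alpha b_1+(1-\alpha)b_2-\frac{\eta(\eta-\varepsilon)}{\varepsilon}\ge\frac{\eta(2\varepsilon-\eta)}{2\varepsilon}\ge0 .\end{aligned}$$
Since class $1$ is strong, some point of $K$ has $p_1>\alpha$. Its coordinates $(p_1,p_2)$ are a convex combination of these three points, with positive weight on $(1,0)$. So $F(p_1,p_2)>0$, a contradiction.

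**Step 5: the permutation.** Take the pairs $(i,\tau(i))$ for strong $P$-classes $i$, and the pairs $(\sigma(j),j)$ for strong $Q$-classes $j$. By Step 4 and symmetry, each family is a matching.

Their union is also a matching. Indeed, suppose that $i$ and $j$ are both strong and $\tau(i)=j$. Then $b^*\ge\max_Kq_j>\alpha$. By Step 2, $i$ is the only maximizer of row $j$ of $B$, so $\sigma(j)=i$ and the two pairs coincide. The case $\sigma(j)=i$ is symmetric.

Every pair in the union has error at most $\alpha$, by Step 3 and symmetry. The two models have equally many unmatched classes. None of these is strong, so their posteriors take values in $[0,\alpha]$. Pairing them arbitrarily completes a permutation with error at most $\alpha=\Phi(\eta)$.

#### 4. The lower bounds

**Part (a).** Let $\mathcal X=[k]$ and $q(j)=e_j$ for all $j$. Let $p(1)=\eta e_1+\varepsilon e_2$ and $p(j)=e_j$ for $j\ge2$. Lemma 2 applies. The identity permutation has coordinatewise error $\varepsilon$. Every other permutation moves some $j\ge2$ and has error $1$ at $x=j$.

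**Part (b).** We may assume $k\ge3$. A $\varphi$-admissible pair is $\eta$-admissible for every $\eta<\varphi$, so we may also assume $\varphi\le\eta\le2/3$. With $\delta=\varepsilon/(\eta-\varepsilon)$, we have $\alpha=\eta\delta=\Phi(\eta)\in[\eta,1]$.

Define a linear map $q=Bp$ by
$$q_1=\eta\,\mathbf 1^\top p-\frac{p_1}{\delta},\qquad q_a=p_a+\frac{p_1-q_1}{k-1}\quad(2\le a\le k).$$
It preserves the sum of the coordinates. It is invertible, because $q$ determines first $\mathbf 1^\top p$, then $p_1$, then each $p_a$. Let $\bar e$ be uniform on $\{2,\dots,k\}$, and take the following points, where $2\le a\le k$.

| Point | $p$ | $q=Bp$ |
|---|---|---|
| $x_a$ | $\varepsilon e_1+\eta e_a$ | $\varepsilon e_1+\eta e_a$ |
| $y_a$ | $\alpha e_1+(1-\alpha)e_a$ | $\alpha\bar e+(1-\alpha)e_a$ |
| $y_1$ | $\bar e$ | $\eta e_1+\varepsilon\bar e$ |

Both posteriors satisfy weak overlap, so Lemma 2 applies. Given $\pi$, choose $a\ge2$ with $a\ne\pi(1)$. At $y_a$ we have $p_1=\alpha$ and $q_{\pi(1)}\le\alpha/(k-1)$. The error is therefore at least $\frac{k-2}{k-1}\alpha$.

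**Part (c).** It suffices to treat $\eta=2/3$. Now let $\bar e$ be uniform on $\{3,\dots,k\}$, and take the following points, where $3\le a\le k$.

| Point | $p$ | $q$ |
|---|---|---|
| $y_1$ | $\frac23e_1+\frac13e_2$ | $\bar e$ |
| $y_2$ | $\frac13e_1+\frac23e_2$ | $\frac23e_1+\frac13e_2$ |
| $y_3$ | $\bar e$ | $\frac13e_1+\frac23e_2$ |
| $x_a$ | $\frac13e_1+\frac23e_a$ | $\frac13e_2+\frac23e_a$ |

Both posteriors satisfy weak overlap with $\eta=2/3$. By diagonal dominance, the $p$-vectors at $y_1,y_2,x_3,\dots,x_k$ form a basis. Let $B$ map them to the corresponding $q$-vectors, so that $\mathbf 1^\top B=\mathbf 1^\top$.

Both $f=p$ and $f=q$ satisfy
$$\frac1{k-2}\sum_{a=3}^kf(x_a)=\tfrac23f(y_1)-\tfrac13f(y_2)+\tfrac23f(y_3).$$
Hence $q(y_3)=Bp(y_3)$ as well. The $q$-vectors at $y_2,y_3,x_3,\dots,x_k$ also form a basis, so $B$ is invertible and Lemma 2 applies.

At $y_1$ we have $p_1+p_2=1$, while $q_{\pi(1)}+q_{\pi(2)}\le2/(k-2)$ for every $\pi$. The total variation error is therefore at least $1-2/(k-2)$. This completes the proof of Theorem 1. ∎

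### A.2 Proof of Corollary 1

Take $z$ from Lemma 3(i). Write $Az=\eta e_i+\varepsilon u$ and $z=\eta e_{\pi(i)}+\varepsilon v$, with $u,v\in\Delta$. Since $M_P^\top Az=M_Q^\top z$,
$$\eta\big(M_P^\top e_i-M_Q^\top e_{\pi(i)}\big)=\varepsilon\big(M_Q^\top v-M_P^\top u\big).$$
The right side has $\ell_1$ norm at most $2\varepsilon$, which proves the bound.

For optimality, let $\theta=\varepsilon/\eta<1/2$. Let $M_P$ and $M_Q$ be the identity matrix with the first row replaced by $(1-\theta)e_1+\theta e_2$ and by $(1-\theta)e_1+\theta e_3$, respectively. With $X$ uniform on $[k]$, put
$$p(1)=\eta e_1+\varepsilon e_3,\qquad q(1)=\eta e_1+\varepsilon e_2,\qquad p(j)=q(j)=e_j\quad(j\ge2).$$
At $x=1$, both models give $S$ the law $(\eta-\varepsilon)e_1+\varepsilon e_2+\varepsilon e_3$, so the pair is $\eta$-admissible. The first row of $M_P$ is at distance $\theta$ from the first row of $M_Q$, and at distance at least $1-\theta>\theta$ from every other row. ∎

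### A.3 Proof of Proposition 1

It suffices to prove the upper bound in total variation and the lower bound coordinatewise.

**Upper bound.** Fix one model $P$ that has the given observed law and satisfies the assumptions. By Theorem 1(a), we can relabel every other such model $Q$ so that $\mathrm{TV}(p,q)\le\varepsilon$ everywhere.

Let $Q,Q'$ be two relabeled models, and let $\pi$ be the permutation that Theorem 1(a) gives for this pair. Suppose that $\pi(i)\ne i$. Then
$$q'_i\ge p_i-\varepsilon\qquad\text{and}\qquad q'_{\pi(i)}\ge q_i-\varepsilon\ge p_i-2\varepsilon .$$
Adding these and taking the supremum over $x$ gives $1\ge2\eta-3\varepsilon$, which contradicts $\eta>4/5$. So $\pi$ is the identity. For each $x$, the set of all vectors $q(x)$ therefore has diameter at most $\varepsilon$.

The average of any $k$ of these vectors is within $(1-1/k)\varepsilon$ of each of them. The closed balls of this radius in $\Delta$, centered at the vectors $q(x)$, are compact convex sets in dimension $k-1$. Any $k$ of them intersect, so all of them intersect by Helly's theorem.

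Let $\hat p(x)$ be the point of least Euclidean norm in the intersection. By Lemma 1, the intersection depends on $x$ only through $p(x)$, and this dependence has a closed graph, so $\hat p$ is measurable. It has the required error against every compatible model.

**Lower bound.** Let $X$ be uniform on $[k]$, and let $P(S\mid X=j)=m_j=(e_j+\mathbf 1)/(k+1)$. For $l\in[k]$, define model $l$ by
$$p^{(l)}(j)=\eta e_j+\varepsilon e_l,\qquad P^{(l)}(S\mid Z=i)=\frac{m_i-\varepsilon m_l}{\eta}.$$
The rows are linearly independent probability vectors. Each model satisfies weak overlap and reproduces the same observed law.

Suppose that $\hat p$ has coordinatewise error at most $r\le\varepsilon$ against every model $l$, under a permutation $\pi_l$. Then $\hat p_{\pi_l(j)}(j)\ge\eta-r>1/2$ for every $j$. So $\pi_l$ does not depend on $l$, and we may take it to be the identity.

The coordinates of $\hat p(1)-\eta e_1$ sum to $\varepsilon$, so some coordinate $l$ is at most $\varepsilon/k$. Since $p^{(l)}(1)-\eta e_1=\varepsilon e_l$, we get $r\ge(1-1/k)\varepsilon$. ∎

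### A.4 Proof of Theorem 2

Put $A=LM_Q^\top$, so that $\mathbf 1^\top A=\mathbf 1^\top$. The vector
$$p(x)-Aq(x)=L\big(P(S\mid X=x)-M_Q^\top q(x)\big)$$
has coordinate sum zero and $\ell_1$ norm at most $2\zeta(x)$.

Define $G$ from $A$ as in Appendix A.1. Take $w=(\mu,\nu)\in G$, and let $m=\|w\|_\infty>0$. Since $\mu^\top Aq(x)+\nu^\top q(x)=1$ and $\mu\in[0,m]^k$,
$$\big|\mu^\top p(x)+\nu^\top q(x)-1\big|\le m\,\zeta(x).\tag{8}$$
Apply weak overlap on $\{\zeta\le\zeta_0\}$ to a class whose coefficient equals $m$. This gives $m\eta\le1+m\zeta_0$, so $m\le1/(\eta-\zeta_0)$.

Lemma 3, which does not require $A$ to be invertible, therefore applies with $\eta-\zeta_0$ in place of $\eta$. For $T\subseteq[k]$, insert the vector from part (ii) into (8) and divide by $m$:
$$\sum_{i\in T}p_i(x)+\sum_{i\notin T}q_{\pi(i)}(x)\ \ge\ \frac1m-\zeta(x)\ \ge\ \eta-\zeta_0-\zeta(x).$$
Rearranging and maximizing over $T$ proves the bound.

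For optimality, take $M_P=L=I$, so that $\kappa=1$. Let $M_Q$ be the identity matrix with its first row replaced by $(\eta-\zeta_0)e_1+(\varepsilon+\zeta_0)e_2$. On $\mathcal X=\{0,1,\dots,k\}$, put $p(j)=q(j)=e_j$ for $j\ge2$, and
$$q(0)=q(1)=e_1,\qquad p(1)=\eta e_1+\varepsilon e_2,\qquad p(0)=(\eta-2\zeta_0)e_1+(\varepsilon+2\zeta_0)e_2 .$$
Both posteriors satisfy weak overlap, and $\zeta\le\zeta_0$ everywhere. The identity permutation has error $\varepsilon+2\zeta_0$ at $x=0$, and every other permutation has error $1$. ∎

### A.5 Proof of Corollary 2

The inequalities of Pinsker and Jensen give $\mathbb E\,\zeta(X)\le\bar\zeta$. Every set of probability at least $\rho$ therefore contains a point with $\zeta(x)\le\bar\zeta/\rho$. Apply Theorem 2 with $\zeta_0=\bar\zeta/\rho$ and take expectations. ∎

## B DETAILED DISCUSSION ON ASSUMPTIONS

The table compares our results with Theorem 1 of Prashant et al. (2025) and its proof.

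| | This paper | Prashant et al. (2025) |
|---|---|---|
| Conditions on both models | Assumptions 1–3 | The same |
| Coordinatewise bound | $\Phi(\eta)$ | $O\big(k\frac{1-\eta}{2\eta-1}\big)$ |
| Bound is below $1$ | Whenever $\eta>\varphi$ | Only if $\eta>\frac{k+1}{k+2}$ |
| Total variation bound | $1-\eta$ for $\eta>2/3$ | Not stated |
| Lower bounds | Exact for each $k$ if $\eta>2/3$, and as $k\to\infty$ otherwise | None |
| Inexact fit | Theorem 2 | Not covered |

Weak overlap must be imposed on the competing model as well as on the true one. For any $t\in(0,1)$ and any finite $\mathcal X$, the construction in Lemma 2 makes $p$ observationally equivalent to $q=tp+(1-t)\mathbf 1/k$, which is nearly uniform when $t$ is small. This is why Theorem 2 and Corollary 2 ask the fitted encoder to have anchors of its own.
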